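# Bandit Optimal Transport with Twisted Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bandit optimal transport, an agent repeatedly plays a coupling of two known marginals and sees only its noisy total cost. The problem was introduced on the premise that the geometry of transport helps learning, but its known regret rates depend only on the smoothness of the cost. We measure the benefit of geometry exactly. Let the marginals live on $[0,1]^d$, $d\ge2$, and let the cost have Sobolev smoothness $s>d+2$. At every cost satisfying the classical twist condition, and under mild conditions on the marginals, the local minimax regret has order $T^{1/2+d/(4(s-1))}$, with no logarithmic gap. The optimal map need not even be continuous. An optimistic algorithm attains this rate without knowing that the cost is twisted. A polynomial-time algorithm, which plays exactly feasible plans, attains it up to logarithms. If the twist condition holds only locally, the worst-case exponent rises to $1/2+d/(2s+d)$.

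## 1 Introduction

Optimal Transport (OT) began as a problem of logistics, but its modern theory rests on a geometric discovery. When the cost is *twisted* and the source has a density, the optimal plan lies on the graph of a map (Brenier, 1991; Gangbo and McCann, 1996; Villani, 2009). The cost is a function of $2d$ variables, whereas the solution is a $d$-dimensional object.

Croissant (2025) introduced Bandit Optimal Transport (BOT), in which an unknown cost must be learned from the noisy total costs of the plans played. That work argues that the structure of OT should make learning easier, since only the part of the cost which determines the optimal plan matters. It bounds the regret by a log-determinant of the played plans. To obtain rates, however, it approximates the cost on the whole product space, so the geometry of the solution plays no role. It gives no lower bound, and leaves the implementation of its algorithm open.

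This article determines how much the geometry helps, and how an algorithm can exploit it.

**Contributions.** For costs of Sobolev smoothness $s>d+2$, we obtain the following rates.

| Cost | Regret | Sharpness for $d\ge2$ |
|---|---|---|
| Twisted | $T^{\frac12+\frac{d}{4(s-1)}}$ | up to constants, at every such cost |
| Invertible mixed Hessian | $T^{\frac12+\frac{d}{2s+d}}$ | up to constants, in the worst case |

One optimistic algorithm attains both rates. The upper bounds require a bounded source density and allow any target. The first rate is also attained in polynomial time, up to logarithms.

**Organisation.** Section 2 fixes the setting, and Section 3 discusses earlier work and the obstacles. Section 4 states the results and Section 5 lists open questions. The appendices contain complete proofs.

## 2 Setting

### 2.1 The decision problem and its geometry

Let $X=[0,1]^d$ and $Z=X\times X$. Let $\mu,\nu$ be probability measures on $X$, and let $\Pi$ be the set of their couplings. For a cost $c$, write

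$$\langle c|\pi\rangle=\int c\,\mathrm d\pi,\qquad \mathrm{Kant}(c)=\min_{\pi\in\Pi}\langle c|\pi\rangle,\qquad \Delta_c(\pi)=\langle c|\pi\rangle-\mathrm{Kant}(c).$$

Costs belong to $\mathcal H=H^s(\mathbb R^{2d})$, and only their values on $Z$ matter. We take $s>d+2$, which is exactly the range in which $\mathcal H$ embeds in $C^2$. We scale the norm of $\mathcal H$ so that $|g|$, $|\nabla g|$ and $\|\nabla^2g\|_{\rm op}$ are everywhere at most $\|g\|$. Finite signed measures on $Z$ are identified with their Riesz representatives in $\mathcal H$. Plans then have norm at most 1.

**Assumption 1.** The source $\mu$ has a density bounded by $\rho$.

**Definition 1.** A cost $c$ is *$\kappa$-twisted*, for $\kappa>0$, if

$$|\nabla_xc(x,y)-\nabla_xc(x,y')|\ge\kappa|y-y'|\qquad\text{for all }x,y,y'\in X.$$

It has *rank at least $k$*, with constant $\kappa>0$, if the $k$-th largest singular value of $\nabla^2_{xy}c$ is at least $\kappa$ throughout $Z$.

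The quadratic cost is twisted, as are smooth uniformly convex functions of $x-y$ and their small perturbations. Twisted costs have rank $d$. Their optimal maps can be discontinuous, even between smooth positive densities (Loeper, 2009).

### 2.2 The learning problem

The agent knows $\mu$, $\nu$ and $s$. At round $t$ it plays $\pi_t\in\Pi$ and observes $C_t=\langle c^*|\pi_t\rangle+\xi_t$.

**Assumption 2.** We have $\|c^*\|\le1$, and $\xi_t$ is centred and 1-sub-Gaussian conditionally on the past and on $\pi_t$.

Other known scales reduce to this one by rescaling the feedback. The regret is

$$\mathscr R_T=\sum_{t=1}^T\Delta_{c^*}(\pi_t).$$

It differs from the regret of Croissant (2025) only by the centred term $\sum_t\xi_t$. We measure the difficulty of an individual cost $c$ by the *local minimax regret*

$$\mathfrak R_T(c,r)=\inf_{\text{algorithms}}\ \sup_{\|c^*-c\|\le r}\mathbb E[\mathscr R_T],$$

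under independent standard Gaussian noise. The algorithms in this infimum may depend on $c$, $r$ and $T$.

## 3 Challenges, related work, and contributions

### 3.1 Learning and stability in optimal transport

**Learning to transport.** Guo et al. (2022) study adversarial online transport, and Zhu and Ryzhov (2023) treat parametric semi-discrete problems. In batch statistics, sharp rates for optimal maps usually assume that the map is regular (Hütter and Rigollet, 2021).

For BOT with squared coefficient tails of order $n^{-q}$, Croissant (2025) states the regret exponent $(q+2)/(2q+2)$. The later version (Croissant, 2026) states $(q+4)/(2q+4)$. At the Sobolev value $q=s/d$, these exponents are

$$\frac12+\frac d{2s+2d}\qquad\text{and}\qquad\frac12+\frac d{s+2d}.$$

Our exponent for twisted costs is smaller than both for every $s>d+2$. The first is also smaller than the lower bound in Theorem 4.6, so it cannot hold for all Sobolev costs.

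**Geometry of plans.** McCann et al. (2012) and Pass (2012) bound the dimension of optimal plans using Minty's change of variables. Carlier et al. (2023) make this argument quantitative, and our Lemma C.1 follows these works.

Global bounds on the distance from a near-optimal plan to the optimum are known without regularity of the map. See Ford (2026), and the coercivity estimate of Mérigot used by Wang and Wang (2026). Like Carlier et al. (2024), we use the finite mass of the Hessian of a Lipschitz convex function. Our step is to localise this argument in both $x$ and $y$.

For regular maps, Peyré et al. (2026) compute the second variation of $\mathrm{Kant}$. They show that it vanishes exactly on perturbations which induce a gradient field along the map. Our lower bound uses perturbations whose induced field has non-zero curl.

### 3.2 On bandit algorithms

**Optimism.** We use the confidence sets of Abbasi-Yadkori (2012). Whitehouse et al. (2023) show the value of regularisation which grows with the horizon. Vakili et al. (2021) split log-determinants into a finite-rank part and a tail. Iwazaki (2025) improves Bayesian bounds for GP-UCB by showing that its queries concentrate near the maximiser. We apply this last idea to plans.

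**Lower bounds.** Shekhar and Javidi (2022) study instance-dependent regret in kernel bandits. Our Lemma E.1 is an Assouad argument in which information is paid for with regret, as in Shamir (2013).

**Computation.** Experimental designs based on Gaussian widths appear in Katz-Samuels et al. (2020). Gopalan (2027) gives oracle-efficient optimal algorithms in finite dimension. Reducing BOT to finite dimension leaves an approximation error, which can in general be amplified by the square root of the dimension (Lattimore et al., 2020).

### 3.3 Challenges and contributions

**Challenges.**

**A)** Log-determinants require estimates in a Hilbert norm at every scale. A bound on a transport distance does not provide sharp ones.

**B)** The relevant directions follow an unknown and possibly discontinuous graph. They must be exploited without being known, and preferably without solving a non-convex problem.

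**C)** A lower bound at an arbitrary cost cannot rely on a formula for the optimal plan.

**Contributions.**

**1)** We prove a coercivity inequality at every scale, and deduce that near-optimal plans lie close to low-dimensional subspaces.

**2)** We show that the log-determinant of an optimistic algorithm then bounds itself. We also find suitable subspaces by linear programming, and give an estimator which amplifies approximation errors only logarithmically.

**3)** We construct hard perturbations of any twisted cost by rotating the source on small balls.

## 4 Solving the twisted BOT problem

Throughout, $\lesssim$ hides constants depending only on $d,s,\rho,\kappa$ and the constant $A$ below, unless stated otherwise.

### 4.1 The geometry of near-optimal plans

Let $\ell\in(0,1]$. A finite family $(g_i)$ of functions on $Z$ is an *$\ell$-system*, with constant $A$, if:

- $|g_i|\le A$ and $\mathrm{Lip}(g_i)\le A/\ell$ for every $i$;
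- each support has diameter at most $A\ell$;
- each ball of radius $\ell$ meets at most $A$ supports.

The wavelets of one scale are the main example.

**Theorem 4.1.** *Under Assumption 1, let $c$ be $\kappa$-twisted with $\|c\|\le1$, and let $\pi^*$ be its optimal plan. For every $\ell$-system and every $\pi\in\Pi$,*

$$\sum_i\langle g_i|\pi-\pi^*\rangle^2\lesssim\ell^{d-2}\,\Delta_c(\pi).$$

This controls fine scales. At coarse scales, only wavelets close to the optimal graph matter. The two observations give the following approximation.

**Proposition 4.2.** *Under Assumption 1, let $\|c\|\le1$. If $c$ is $\kappa$-twisted, set $b=(2s-2-d)/d$. If $c$ has rank at least $k$, set instead $b=(2s-d)/(2m)$, where $m=2d-k$. There is $\Gamma\lesssim1$ such that, for every integer $N\ge1$, some subspace $E_N\subset\mathcal H$ of dimension less than $N$ satisfies*

$$\operatorname{dist}(\pi,E_N)\le\Gamma N^{-b}+\frac{\Delta_c(\pi)}{40}\qquad\text{for all }\pi\in\Pi.$$

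### 4.2 Optimism adapts to the geometry

Let $V_t=\sum_{j\le t}\pi_j\otimes\pi_j$, an operator on $\mathcal H$. For each integer $\lambda\ge1$, define

$$\hat c_t^\lambda=(V_t+\lambda)^{-1}\sum_{j\le t}C_j\pi_j,\qquad \gamma_t(\lambda)=\log\det(I+V_t/\lambda),$$

$$\beta_t(\lambda)^2=2\gamma_t(\lambda)+5\lambda+4\log(1/\delta).$$

The best value of $\lambda$ depends on the unknown geometry, so we use all values at once.

> **Algorithm 1.** Input: $\delta\in(0,1)$. For $t=0,1,\dots$:
>
> 1. Form $\mathcal C_t=\bigcap_{\lambda\ge1}\{c:\|c-\hat c_t^\lambda\|_{V_t+\lambda}\le\beta_t(\lambda)\}$.
> 2. Choose $(\tilde c_{t+1},\pi_{t+1})$ minimising $\langle c|\pi\rangle$ over $\mathcal C_t\times\Pi$. If $\mathcal C_t$ is empty, choose any plan.
> 3. Play $\pi_{t+1}$ and observe $C_{t+1}$.

The minimum exists because $\mathcal C_t$ is weakly compact and $\Pi$ is compact in $\mathcal H$.

**Theorem 4.3.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies the following for all $T$.*

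*(a) If $c^*$ is $\kappa$-twisted, then*

$$\mathscr R_T\lesssim T^{\frac12+\frac d{4(s-1)}}+\sqrt T\log(1/\delta).$$

*(b) If $c^*$ has rank at least $k$, and $m=2d-k$, then*

$$\mathscr R_T\lesssim T^{\frac12+\frac m{2s-d+2m}}+\sqrt T\log(1/\delta).$$

**Proof sketch.** A small log-determinant forces small gaps. By Proposition 4.2, small gaps force the played plans close to low-dimensional subspaces, which keeps the log-determinant small. Appendix D turns this into an induction.

In large dimension, part (b) nearly halves the ambient dimension $2d$ for almost every cost, in the following sense.

**Corollary 4.4.** *Let $d\ge3$, $s>d+3$ and $c\in\mathcal H$. For Lebesgue-almost every $\Theta\in\mathbb R^{d\times d}$, the cost $c(x,y)+x^\top\Theta y$ on $Z$ has rank at least $d-\lfloor\sqrt{2d}\rfloor$. After normalisation, Theorem 4.3(b) therefore applies with $m=d+\lfloor\sqrt{2d}\rfloor$.*

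### 4.3 The exact regret at every twisted cost

Our main result shows that the rate in Theorem 4.3(a) cannot be improved near any twisted cost. In this subsection, constants may depend on the instance and on $r$.

**Theorem 4.5.** *Let $d\ge2$. Under Assumption 1, suppose that the density of $\mu$ is bounded away from zero on some ball and that $\nu$ is absolutely continuous. For every $\kappa$-twisted $c$ with $\|c\|<1$, and every $0<r\le\min(\kappa/2,\,1-\|c\|)$,*

$$\mathfrak R_T(c,r)\asymp T^{\frac12+\frac d{4(s-1)}}\qquad\text{as }T\to\infty.$$

**Proof sketch.** Put $\alpha=s-1-d/2$. A Sobolev ball allows $h^{-d}$ bumps of width $h$ and slope $h^\alpha$ along the optimal graph. Adapting the plan to them gains $h^{2\alpha}$ per round, while learning them costs $h^{-d}\sqrt T$. The two effects balance at $h=T^{-1/(4(s-1))}$. The proof is in Appendix E.

The restriction $d\ge2$ is necessary. On the line, all costs near a twisted one share the same monotone or antitone optimal plan, so the local regret is zero.

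Full rank is the infinitesimal form of the twist condition. It is not enough for the faster rate, and Theorem 4.3(b) is sharp for $k=d$.

**Theorem 4.6.** *Let $d\ge2$ and let $\mu=\nu$ be uniform. There is a smooth cost $c$ of rank $d$, with $\|c\|<1$, such that for all small $r>0$,*

$$\mathfrak R_T(c,r)\asymp T^{\frac12+\frac d{2s+d}}\qquad\text{as }T\to\infty.$$

### 4.4 Solving the computational aspect

Step 2 of Algorithm 1 is non-convex. It can be avoided at a logarithmic price.

**Theorem 4.7.** *Under Assumptions 1 and 2, there is an algorithm which, given $T$, plays only plans in $\Pi$ and satisfies, for every $\kappa$-twisted $c^*$,*

$$\mathbb E[\mathscr R_T]=\tilde{\mathcal O}\Big(T^{\frac12+\frac d{4(s-1)}}\Big).$$

*It needs neither $\kappa$ nor $\rho$. For fixed $d$ and $s$, it solves $T^{\mathcal O(1)}$ linear programmes and linear-algebra problems of size $T^{\mathcal O(1)}$.*

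The marginals are accessed through a table of polynomially many integrals and inner products, which does not depend on the cost. Appendix F gives the algorithm and the proof.

## 5 Conclusion and open directions

The twist condition, which classically guarantees an optimal map, also fixes the order of the regret in BOT. The singularities of that map do not change the order, and optimism attains it without locating them.

Several questions remain. We do not claim that Theorem 4.3(b) is sharp for $k<d$, and we do not determine local rates for singular targets. Twisted costs with only two derivatives fall outside our Hilbert space analysis. Finally, the degree of the polynomial in Theorem 4.7 grows with $d$, so a practical method is still to be found.

# Appendices

## A Preliminaries

### A.1 Notation

Fix a cost $c$ with $\|c\|\le1$, so that $\kappa\le1$. Write $\Delta=\Delta_c$ and $\alpha=s-1-d/2$. For a convex $f:\mathbb R^d\to\mathbb R$ and $\theta\ge0$, the approximate subdifferential is the convex set

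$$\partial_\theta f(x)=\{q:\ f(x')\ge f(x)+q\cdot(x'-x)-\theta\ \text{ for all }x'\}.$$

### A.2 Duality

Kantorovich duality (Villani, 2009, Theorem 5.10) gives continuous potentials $\varphi,\psi$ whose slack $e(x,y)=c(x,y)-\varphi(x)-\psi(y)$ satisfies

$$\min_{y\in X}e(x,y)=0\quad(x\in X),\qquad \Delta(\pi)=\int e\,\mathrm d\pi\quad(\pi\in\Pi).$$

Fix a Borel map $M:X\to X$ with $e(x,Mx)=0$.

Each function $u_y(x)=\frac12|x|^2-c(x,y)+\psi(y)$ is convex, with gradient $p(x,y)=x-\nabla_xc(x,y)$. Let $u:\mathbb R^d\to\mathbb R$ be the supremum, over $(x,y)\in Z$, of the tangent plane of $u_y$ at $x$. Then $u$ is convex and $(\sqrt d+1)$-Lipschitz. On $X$ it equals $\max_yu_y$, so $e(x,y)=u(x)-u_y(x)$.

Each tangent plane lies below both $u$ and $u_y$. Hence, for $x,x',y\in X$,

$$p(x,y)\in\partial_{e(x,y)}u(x),\tag{1}$$

$$e(x',Mx)\le u(x')-u(x)-p(x,Mx)\cdot(x'-x).\tag{2}$$

If $c$ is twisted and $u$ is differentiable at $x$, then (1) shows that $Mx$ is the only zero of $e(x,\cdot)$. Under Assumption 1, the unique optimal plan is therefore $\pi^*=(\mathrm{id},M)_\#\mu$.

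### A.3 Wavelets

Take a compactly supported orthogonal wavelet basis of $L^2(\mathbb R^{2d})$ with regularity greater than $s$ (Meyer, 1992). Index it by dyadic scales $\ell\le1$, including the scaling functions at $\ell=1$, and normalise it in the supremum norm. The functions $g_{\ell,i}$ which do not vanish identically on $Z$ form an $\ell$-system, with $A$ depending only on $d$ and $s$.

The expansion of any $g\in\mathcal H$ converges in $\mathcal H$, and its coefficients satisfy

$$\sum_i\hat g_{\ell,i}^2\lesssim\ell^{2(s-d)}\|g\|^2.$$

Given a finite collection of indices $S=(S_\ell)$, let $E_S$ be the span of the Riesz representatives of the functionals $g\mapsto\hat g_{\ell,i}$, $i\in S_\ell$. Testing against unit vectors orthogonal to $E_S$ gives, for every finite signed measure $\sigma$ on $Z$,

$$\operatorname{dist}(\sigma,E_S)\lesssim\sum_\ell\ell^{s-d}\Big(\sum_{i\notin S_\ell}\langle g_{\ell,i}|\sigma\rangle^2\Big)^{1/2}.\tag{3}$$

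## B Elements of convex analysis

**Lemma B.1.** *Let $f:\mathbb R^d\to\mathbb R$ be the sum of a linear function and an $R$-Lipschitz convex function. For $a>0$, put*

$$D_af(x)=\sum_{j=1}^d\big[f(x+a\mathbf e_j)+f(x-a\mathbf e_j)-2f(x)\big].$$

*(i) On every axis-parallel cube $Q$ of side $L$, we have $\int_QD_af\le2dRL^{d-1}a^2$.*

*(ii) If $q,q'\in\partial_\theta f(x)$, then $a|q-q'|\le D_af(x)+2d\theta$.*

*(iii) If $q\in\partial_0f(x)$ and $|w|\le a/\sqrt d$, then $f(x+w)-f(x)-q\cdot w\le D_af(x)$.*

*Proof.* (i) Along a coordinate line, $f''$ is a positive measure of mass at most $2R$. The second difference is its convolution with $(a-|\cdot|)_+$, which has integral $a^2$. Integrate over the remaining coordinates and sum over $j$.

(ii) Apply the inequality defining $q$ at $x+a\mathbf e_j$ and the one defining $q'$ at $x-a\mathbf e_j$, and then exchange their roles. The $j$-th second difference is thus at least $a|q_j-q_j'|-2\theta$. Sum over $j$.

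(iii) The left-hand side is convex and non-negative in $w$, and $w$ lies in the convex hull of the points $\pm a\mathbf e_j$. It is therefore at most the sum of its values at these points, which is $D_af(x)$. □

## C Technical contributions in optimal transport

### C.1 Proof of Theorem 4.1

Fix $i$, and let $p_0$ be the value of $p$ at a point of the support of $g_i$. Since $p$ is 2-Lipschitz, $|p-p_0|\le2A\ell$ on this support. Let $B$ be the closed ball with centre $p_0$ and radius $(2A+1)\ell$.

We truncate the slopes of $u$. Let $f$ be the supremum of the affine minorants of $u$ whose slopes lie in $B$. At least one exists, by (1). Then $f\le u$, and Lemma B.1 applies to $f$ with $R=(2A+1)\ell$. Moreover,

$$\partial_\theta u(x)\cap B\subset\partial_\theta f(x).\tag{4}$$

Indeed, for $q$ in the left-hand side, $x'\mapsto u(x)-\theta+q\cdot(x'-x)$ is one of the minorants defining $f$, and $u(x)\ge f(x)$.

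Let $\Omega_i=\{(x,y):g_i(x,y)\ne g_i(x,Mx)\}$, and take $(x,y)\in\Omega_i$. By (1), the segment from $p(x,y)$ to $p(x,Mx)$ lies in $\partial_{e(x,y)}u(x)$. By the twist condition, its length is at least $\kappa|y-Mx|$.

One of $(x,y)$ and $(x,Mx)$ belongs to the support of $g_i$, so one endpoint of the segment is within $2A\ell$ of $p_0$. A subsegment of length $\min(\kappa|y-Mx|,\ell)$ therefore lies in $B$. By (4) and Lemma B.1(ii), for every $a>0$,

$$|g_i(x,y)-g_i(x,Mx)|\le\frac{2A}{\kappa\ell}\min(\kappa|y-Mx|,\ell)\lesssim\frac{D_af(x)+e(x,y)}{\ell a}.$$

On $\Omega_i$, the point $x$ stays in a cube of side $2A\ell$. Put $\Delta_i=\int_{\Omega_i}e\,\mathrm d\pi$. Since $\pi$ and $\pi^*$ share the first marginal $\mu$, Assumption 1 and Lemma B.1(i) give

$$|\langle g_i|\pi-\pi^*\rangle|\le\int_{\Omega_i}|g_i(x,y)-g_i(x,Mx)|\,\mathrm d\pi\lesssim\frac{\ell^da^2+\Delta_i}{\ell a}.$$

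Taking the infimum over $a$ yields $\langle g_i|\pi-\pi^*\rangle^2\lesssim\ell^{d-2}\Delta_i$. Each point belongs to at most $2A$ sets $\Omega_i$, so $\sum_i\Delta_i\le2A\Delta(\pi)$. □

### C.2 Pairs with small slack

**Lemma C.1.** *If $c$ has rank at least $k$, $m=2d-k$ and $\ell\le1$, then $\{e\le\ell^2\}$ is covered by $\lesssim\ell^{-m}$ balls of radius $\ell$.*

*Proof.* Second derivatives are uniformly Hölder on the unit ball of $\mathcal H$. We may thus split $Z$ into $\lesssim1$ cubes, on each of which $\nabla^2_{xy}c$ is within $\kappa/2$ of its value $H$ at the centre.

Take $(x,y)$ and $(x',y')$ in one cube, both with slack at most $\ell^2$. Write $w=(x'-x,y'-y)$. The potentials cancel in the mixed difference, so

$$c(x,y)+c(x',y')-c(x,y')-c(x',y)\le2\ell^2.$$

Writing the left-hand side as a double integral of $\nabla^2_{xy}c$ gives

$$(x'-x)^\top H(y'-y)\le2\ell^2+\tfrac\kappa4|w|^2.$$

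The eigenvalues of this quadratic form in $w$ are $\pm\frac12$ times the singular values of $H$. Let $P$ project onto its top $k$ eigenvectors. The form is at least $\frac\kappa2|Pw|^2-\frac12|w-Pw|^2$, whence

$$\tfrac\kappa4|Pw|^2\le2\ell^2+|w-Pw|^2.$$

Two such points whose projections on $\ker P$ are within $\ell$ are therefore within distance $\lesssim\ell$. Since $\dim\ker P=m$, the claim follows. □

### C.3 Proof of Proposition 4.2

In the twisted case, set $m=d$. Let $\pi^*$ be an optimal plan, let $h\in(0,1]$, and let $\ell_0$ be a small constant. We apply (3) to $\pi-\pi^*$, choosing $S_\ell$ as follows.

*Scales $\ell>\ell_0$.* Include all indices. There are $\lesssim\ell_0^{-2d}$ of them in total.

*Scales $h<\ell\le\ell_0$.* Include the wavelets whose supports meet $\{e\le\ell^2\}$. By Lemma C.1, $|S_\ell|\lesssim\ell^{-m}$. By Markov's inequality, every plan satisfies

$$\sum_{i\notin S_\ell}\int|g_{\ell,i}|\,\mathrm d\pi\le A^2\Delta(\pi)/\ell^2.\tag{5}$$

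These scales contribute $\lesssim\ell_0^{s-d-2}\Delta(\pi)$ to (3). Choose $\ell_0$ so that this contribution is at most $\Delta(\pi)/80$.

*Scales $\ell\le\min(h,\ell_0)$.* Include nothing. By Assumption 1, each $|\langle g_{\ell,i}|\pi-\pi^*\rangle|$ is $\lesssim\ell^d$. Their sum over $i$ is $\lesssim1$, so their squares sum to $\lesssim\ell^d$. These scales therefore contribute $\lesssim h^{s-d/2}$.

In the twisted case, Theorem 4.1 bounds the same contribution by a constant times $h^\alpha\sqrt{\Delta(\pi)}$. This is at most $\Delta(\pi)/80+\mathcal O(h^{2\alpha})$.

In both cases, $E=E_S+\mathbb R\pi^*$ has dimension $\lesssim h^{-m}$, and

$$\operatorname{dist}(\pi,E)\le\mathcal O(h^{mb})+\Delta(\pi)/40.$$

For large $N$, take $h$ to be a suitable constant times $N^{-1/m}$. For the remaining $N$, take $E_N=\{0\}$ and enlarge $\Gamma$. □

### C.4 Proof of Corollary 4.4

Let $j=\lfloor\sqrt{2d}\rfloor+1$. Matrices of corank at least $j$ form a finite union of manifolds of dimension at most $d^2-j^2$. A bad $\Theta$ has the form $H-\nabla^2_{xy}c(z)$, with $H$ in this set and $z\in Z$.

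Since $s>d+3$, this parametrisation is Lipschitz. Its domain has dimension at most $d^2-j^2+2d<d^2$, so its image is null. For every other $\Theta$, the corank is less than $j$ throughout $Z$, and compactness supplies $\kappa>0$. □

## D Regret bounds

We prove Theorem 4.3. The Hilbert space confidence bound of Abbasi-Yadkori (2012, Chapter 3) states the following. For fixed $\lambda>0$, with probability at least $1-\delta'$, for all $t$,

$$\|c^*-\hat c_t^\lambda\|_{V_t+\lambda}\le\sqrt{\gamma_t(\lambda)+2\log(1/\delta')}+\sqrt\lambda.$$

Take $\delta'=2^{-\lambda}\delta$ and a union bound over $\lambda\ge1$. With probability at least $1-\delta$, we get $c^*\in\mathcal C_t$ for all $t$. We work on this event.

Let $b,\Gamma$ be given by Proposition 4.2 for $c^*$. Fix an integer $L\lesssim1$ with $L\ge2\Gamma$ and $L\ge\log(3L)+4b+2$. Given $T$, set

$$n=\big\lceil T^{1/(2b+2)}+\log(1/\delta)\big\rceil,\qquad\lambda=Ln,\qquad Q_t=\sum_{j\le t}\Delta_{c^*}(\pi_j)^2.$$

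Drop $\lambda$ from the notation, and let $v_t=\|\pi_t\|^2_{(V_{t-1}+\lambda)^{-1}}\le1$. Optimism gives

$$\Delta_{c^*}(\pi_t)\le\langle c^*-\tilde c_t|\pi_t\rangle\le2\beta_{t-1}\sqrt{v_t}.$$

Also, $\gamma_t-\gamma_{t-1}=\log(1+v_t)\in[v_t/2,1]$. Hence

$$Q_t\le8\beta_t^2\gamma_t.\tag{6}$$

We show by induction that $\gamma_t\le4\lambda$ and $Q_t\le760\lambda^2$ for $t\le T$. Both hold at $t=0$. If $\gamma_{t-1}\le4\lambda$, then $\gamma_t\le5\lambda$ and $\beta_t^2\le19\lambda$. Thus (6) gives $Q_t\le760\lambda^2$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $V_t$. For $1\le N\le n$, Ky Fan's principle, Proposition 4.2 and $T\le n^{2b+2}$ give

$$\sum_{j\ge N}\sigma_j\le\sum_{j\le t}\operatorname{dist}(\pi_j,E_N)^2\le2T\Gamma^2N^{-2b}+\frac{Q_t}{800}\le2\lambda^2(n/N)^{2b}.$$

Taking $N=n$ shows that the eigenvalues beyond the $n$-th contribute at most $2\lambda$ to $\gamma_t$. For $j\le n$, taking $N=\lceil j/2\rceil$ gives

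$$\sigma_j/\lambda\le\frac2{j\lambda}\sum_{i\ge N}\sigma_i\le2L(2n/j)^{2b+1}.$$

Since $\sum_{j\le n}\log(2n/j)\le2n$, we obtain

$$\gamma_t\le n\big(\log(3L)+4b+2\big)+2\lambda\le3\lambda.$$

This closes the induction.

Finally, $\mathscr R_T\le\sqrt{TQ_T}\le28Ln\sqrt T$. The exponent $1/(2b+2)$ equals $d/(4(s-1))$ in case (a), and $m/(2s-d+2m)$ in case (b). □

## E Lower bounds

Constants here may depend on the instance and on $r$. A perturbation of norm at most $\kappa/2$ preserves the twist and rank conditions, with constant $\kappa/2$. The upper bounds in Theorems 4.5 and 4.6 therefore follow from Theorem 4.3 with $\delta=1/T$.

### E.1 A general criterion

**Lemma E.1.** *Let $f_1,\dots,f_N\in\mathcal H$, and put $c_\omega=c+\sum_i\omega_if_i$ for $\omega\in\{\pm1\}^N$. Suppose that $\varepsilon,K>0$ satisfy:*

*(i) $\mathrm{Kant}(c_\omega)\le\mathrm{Kant}(c)-\varepsilon$ for every $\omega$;*

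*(ii) $\sum_i\langle f_i|\pi\rangle^2\le K(\Delta(\pi)+\varepsilon)$ for every $\pi\in\Pi$.*

*If $K\sqrt T\le1/2$, then every algorithm has expected regret at least $T\varepsilon/2$ on some $c_\omega$.*

*Proof.* Draw $\omega$ uniformly. Let $\mathcal F$ be the complete history, and put

$$\bar\omega_i=\mathbb E[\omega_i\mid\mathcal F],\qquad D=\mathbb E\sum_t(\Delta(\pi_t)+\varepsilon)\ge T\varepsilon.$$

By (i),

$$\mathbb E[\mathscr R_T]\ge D+\mathbb E\sum_{t,i}\bar\omega_i\langle f_i|\pi_t\rangle.\tag{7}$$

Pinsker's inequality and the independence of the signs give

$$\mathbb E[\bar\omega_i^2]\le2I(\omega_i;\mathcal F)\le2I(\omega_i;\mathcal F\mid\omega_{-i}).$$

The last mutual information is at most the mean Kullback–Leibler divergence between the laws of $\mathcal F$ under $c_\omega$ and under $c_\omega-\omega_if_i$. By the chain rule, this mean equals $\frac12\mathbb E\sum_t\langle f_i|\pi_t\rangle^2$. Thus (ii) gives $\sum_i\mathbb E[\bar\omega_i^2]\le KD$.

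By Cauchy–Schwarz and (ii), the last term of (7) has absolute value at most $\sqrt{TKD}\sqrt{KD}\le D/2$. □

We also need a norm estimate. Let $G\in C_c^\infty(\mathbb R^{2d})$, and let $g_1,\dots,g_N$ be translates of $G(\cdot/h)$ with disjoint supports, where $N\lesssim h^{-d}$. Then

$$\Big\|\sum_i\pm g_i\Big\|\lesssim\sqrt N\,h^{d-s}\lesssim h^{d/2-s}.\tag{8}$$

For integer orders this follows from scaling and disjointness. Interpolation gives the other orders.

### E.2 Proof of Theorem 4.5

Choose an open ball $U\subset X$ and $\rho_0>0$ such that $\mu\ge\mu_0:=\rho_0\,\mathrm{Leb}|_U$.

*Step 1: the map has a non-zero derivative.* Alexandrov's theorem (Villani, 2009, Theorem 14.25) states that, for almost every $x_0$, there is a matrix $H$ with

$$\sup_{q\in\partial_0u(x)}|q-\nabla u(x_0)-H(x-x_0)|=o(|x-x_0|).$$

By (1), $x\mapsto\nabla_xc(x,Mx)$ is differentiable at each such $x_0\in U$. The twist condition then gives $|Mx-Mx_0|=\mathcal O(|x-x_0|)$. Expanding $\nabla_xc$ at $(x_0,Mx_0)$ and inverting $\nabla^2_{xy}c$ shows that $M$ is differentiable at $x_0$.

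A map sends the set where its differential vanishes to a Lebesgue-null set. Since $\nu=M_\#\mu$ is absolutely continuous, $DM$ cannot vanish almost everywhere on $U$. After relabelling the source coordinates, there are therefore $j$ and $L$ such that

$$U_0=\{x\in U:\ \|DM(x)\|_{\rm op}\le L,\ |\partial_2M_j(x)|\ge1/L\}$$

has positive measure.

*Step 2: many good balls.* Fix a non-zero smooth radial function $\chi:\mathbb R^d\to[0,1]$ supported in the unit ball. For $x\in U_0$, put $M_{x,h}(z)=(M(x+hz)-Mx)/h$. As $h\to0$, this converges to $DM(x)z$ uniformly on $|z|\le1$. Hence

$$J_{x,h}:=\int\chi(z)\,z_2\,(M_{x,h}(z))_j\,\mathrm dz\ \longrightarrow\ \partial_2M_j(x)\int\chi(z)z_2^2\,\mathrm dz.$$

By countable subadditivity, there are $h_0,J_0>0$ and a set $U_1\subset U_0$ of positive outer measure such that, for all $x\in U_1$ and $h\le h_0$,

$$B(x,2h)\subset U,\qquad\sup_{|z|\le1}|M_{x,h}(z)|\le L+1,\qquad|J_{x,h}|\ge J_0.$$

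A maximal $6h$-separated subset $x_1,\dots,x_N$ of $U_1$ has $N\asymp h^{-d}$.

*Step 3: the perturbations.* Choose $G\in C_c^\infty(\mathbb R^{2d})$ such that $G(z,w)=0$ for $|z|\ge2$, and $G(z,w)=z_1w_j$ for $|z|\le1$, $|w|\le L+1$. Let $\mathbf 1\in\mathcal H$ equal 1 on $Z$. With $a=a_0h^{s-d/2}$, define

$$g_i(x,y)=\operatorname{sign}(J_{x_i,h})\,G\Big(\frac{x-x_i}h,\frac{y-Mx_i}h\Big),\qquad f_i=a\big(g_i-\langle g_i|\pi^*\rangle\mathbf 1\big).$$

We have $\sum_i|\langle g_i|\pi^*\rangle|\lesssim1$. By (8), a small constant $a_0$ thus ensures $\|c_\omega-c\|\le r$.

The $g_i$ form an $h$-system, and $\langle f_i|\pi\rangle=a\langle g_i|\pi-\pi^*\rangle$. Theorem 4.1 gives condition (ii) with

$$K\lesssim a^2h^{d-2}\lesssim h^{2s-2}.$$

*Step 4: better plans.* Let $\Phi^\tau$ be the flow of the field $\chi(z)(z_2,-z_1,0,\dots,0)$. It rotates each sphere centred at the origin, so it preserves Lebesgue measure on the unit ball. Furthermore,

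$$|\Phi^\tau z-z|\le|\tau|,\qquad(\Phi^\tau z)_1-z_1=\tau\chi(z)z_2+\mathcal O(\tau^2).$$

For $\tau>0$, let $\Psi_\omega(x)=x_i+h\Phi^{-\omega_i\tau}((x-x_i)/h)$ on $B(x_i,h)$, and let $\Psi_\omega$ be the identity elsewhere. This map preserves $\mu_0$, so

$$\pi_\omega=(\mathrm{id},M)_\#(\mu-\mu_0)+(\Psi_\omega,M)_\#\mu_0$$

belongs to $\Pi$. A change of variables gives

$$\omega_i\langle g_i|\pi_\omega-\pi^*\rangle=-\rho_0h^d\big(\tau|J_{x_i,h}|+\mathcal O(\tau^2)\big).$$

Thus $\sum_i\omega_i\langle f_i|\pi_\omega\rangle\le-k_1a\tau$ for small $\tau$, with a constant $k_1>0$. By (2) and Lemma B.1(i) and (iii), there is a constant $k_2$ such that

$$\Delta(\pi_\omega)=\int e(\Psi_\omega x,Mx)\,\mathrm d\mu_0\le\int D_{\sqrt d\,\tau h}u\,\mathrm d\mu_0\le k_2\tau^2h^2.$$

Take $\tau=k_1a/(2k_2h^2)$, which tends to zero with $h$. Condition (i) then holds with $\varepsilon\asymp a^2/h^2\asymp h^{2s-2-d}$.

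Finally, take $h$ to be a small constant times $T^{-1/(4(s-1))}$. Then $K\sqrt T\le1/2$, and Lemma E.1 gives the lower bound. □

### E.3 Proof of Theorem 4.6

Define

$$F(x)=\big((1+x_2)\cos(4\pi x_1),\ (1+x_2)\sin(4\pi x_1),\ x_3,\dots,x_d\big).$$

Let $c$ be a small multiple of $|F(x)-F(y)|^2$, smoothly cut off outside $Z$. Its mixed Hessian is a multiple of $DF(x)^\top DF(y)$, which is invertible. The cost is non-negative on $Z$, and vanishes when $y=x$ or $y=x\pm w$, where $w=\mathbf e_1/2$.

Choose $N\asymp h^{-d}$ disjoint balls $B(x_i,h)$ in $(0,\frac12)\times(0,1)^{d-1}$. Let $G\ge0$ be smooth and supported in the open unit ball of $\mathbb R^{2d}$, with $G(0)>0$. With $a=a_0h^{s-d/2}$, put

$$f_i(x,y)=a\,G\Big(\frac{x-x_i}h,\frac{y-x_i}h\Big)-a\,G\Big(\frac{x-x_i}h,\frac{y-x_i-w}h\Big).$$

By (8), $\|c_\omega-c\|\le r$ for small $a_0$.

Consider the map which exchanges $B(x_i,h)$ and $B(x_i+w,h)$ by translation whenever $\omega_i=1$, and fixes all other points. Its plan $\pi_\omega$ has zero $c$-cost, and for every $i$,

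$$\omega_i\langle f_i|\pi_\omega\rangle=-ah^d\int G(z,z)\,\mathrm dz.$$

Condition (i) therefore holds with $\varepsilon\asymp a$.

Every plan satisfies $|\langle f_i|\pi\rangle|\lesssim ah^d$, so (ii) holds with $K\lesssim ah^d\lesssim h^{s+d/2}$. Take $h$ to be a small constant times $T^{-1/(2s+d)}$ and apply Lemma E.1. □

## F A polynomial-time algorithm

We prove Theorem 4.7, with $c=c^*$. We may assume that $T$ exceeds a constant depending on $d,s,\rho,\kappa$.

### F.1 Estimation near a known subspace

**Lemma F.1.** *Let $\mathcal K$ be a symmetric polytope in the unit ball of $\mathcal H$. Let $E$ be a known subspace of dimension $N\ge1$, with $\operatorname{dist}(v,E)\le\eta$ on $\mathcal K$. Suppose that $\langle c|v\rangle$ can be measured with conditionally 1-sub-Gaussian noise for any $v\in\mathcal K$.*

*Using linear optimisation over $\mathcal K$, one can choose $n\le T$ measurements with $n\lesssim N^2\eta^{-2}\log^2T$. With probability at least $1-T^{-2}$, either $n=T$ or these measurements yield $\hat c$ with*

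$$\sup_{v\in\mathcal K}|\langle\hat c-c|v\rangle|\lesssim\eta\log^{3/2}T.$$

*Proof.* Let $\Lambda=\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$. For a list $v_1,\dots,v_n$, initially empty, put $V=\sum_jv_j\otimes v_j$. For $\lambda\in\Lambda$, let $H_\lambda=(V+\lambda)^{1/2}$, let $P_\lambda$ be the orthogonal projection onto $H_\lambda^{-1}E$, and let $B_\lambda=P_\lambda H_\lambda^{-1}$.

*The design.* For each $\lambda$, draw $\lceil14\log T\rceil$ independent standard Gaussian vectors $G$ in the range of $P_\lambda$. For each draw, maximise $\langle G|B_\lambda v\rangle$ over $v\in\mathcal K$. If some maximiser has $\|B_\lambda v\|^2\ge\eta^2/N$, append one such maximiser and repeat. Stop when there is none, or when $n=T$.

*Its length.* Let $\iota:\mathbb R^N\to E$ be an isometry. By the Sherman–Morrison formula, appending $v$ multiplies $\det(\iota^*(V+\lambda)^{-1}\iota)$ by

$$1-\frac{\|B_\lambda v\|^2}{1+\|H_\lambda^{-1}v\|^2}\le\exp\big(-\tfrac12\|B_\lambda v\|^2\big).$$

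Over the whole construction, each of these determinants shrinks by a factor of at most $(1+T)^N$. Hence $n\eta^2/(2N)\le|\Lambda|N\log(1+T)$, which is the bound on $n$.

*What stopping certifies.* Suppose that $\sup_{v\in\mathcal K}\langle G|B_\lambda v\rangle$ exceeds $2\eta$ with probability greater than $1/2$. Since $\mathbb P(\|G\|^2>4N)\le1/4$, each draw passes the test with probability at least $1/4$. All draws then fail with probability at most $T^{-4}$.

Thus, outside an event of probability $T^{-3}$, stopping with $n<T$ implies that each of these suprema has median at most $2\eta$. Since $B_\lambda\mathcal K$ is symmetric, its radius is then at most $3\eta$. By Gaussian concentration, its Gaussian width is $\lesssim\eta$.

*The estimator.* Make the measurements $o_j=\langle c|v_j\rangle+\xi_j$. Let $W_1$ be the spectral projection of $V$ on $[0,1]$, and let $W_\lambda$ be the one on $(\lambda/2,\lambda]$ for $\lambda\ge2$. These projections sum to the identity. Define $\hat c$ by

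$$\langle\hat c|v\rangle=\sum_{\lambda\ge2}\Big\langle H_\lambda V^{-1}W_\lambda\sum_jo_jv_j\ \Big|\ B_\lambda v\Big\rangle.$$

With $\zeta_\lambda=H_\lambda V^{-1}W_\lambda\sum_j\xi_jv_j$, we have

$$\langle c-\hat c|v\rangle=\sum_{\lambda\in\Lambda}\langle H_\lambda W_\lambda c\,|\,(I-P_\lambda)H_\lambda^{-1}v\rangle+\langle H_1W_1c|B_1v\rangle-\sum_{\lambda\ge2}\langle\zeta_\lambda|B_\lambda v\rangle.$$

Now $\|H_\lambda W_\lambda c\|\le\sqrt{2\lambda}$, and $\operatorname{dist}(v,E)\le\eta$ implies $\|(I-P_\lambda)H_\lambda^{-1}v\|\le\eta/\sqrt\lambda$. Each term of the first sum is thus at most $\sqrt2\eta$ in absolute value. The middle term is $\lesssim\eta$ by the radius bound.

The design is fixed before the measurements, so $\zeta_\lambda$ is sub-Gaussian with variance proxy $(V+\lambda)V^{-1}W_\lambda\preceq3I$. Talagrand's comparison theorem (Vershynin, 2018, Section 8.6) bounds the supremum of such a process over a set by a constant times $\text{width}+z\cdot\text{radius}$, with probability at least $1-2e^{-z^2}$. Taking $z=2\sqrt{\log T}$ and summing over $\lambda$ completes the proof. □

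### F.2 The algorithm

Partition $X$ into cells of side $1/T$. For cells $P,P'$ of positive mass, let $\mu_P$ and $\nu_{P'}$ be the normalised restrictions of the marginals. As in Carlier et al. (2017), consider the *block plans*

$$\sum_{P,P'}w_{PP'}\,\mu_P\otimes\nu_{P'},$$

where $w\ge0$ has row sums $\mu(P)$ and column sums $\nu(P')$. They form a polytope contained in $\Pi$. The best block plan $\pi^\circ$ has $\Delta(\pi^\circ)\le\sqrt{2d}/T$, as the choice $w_{PP'}=\pi^*(P\times P')$ shows.

> **Algorithm 2.** Let $\mathcal A$ be the polytope of block plans, and let $\varepsilon=2$. Set $\varepsilon_*=T^{-\alpha/(2\alpha+d)}$ and $\ell_0=(\log T)^{-3/(s-d-2)}$. While $\varepsilon\ge\varepsilon_*$ and rounds remain:
>
> 1. Set $h=(\sqrt\varepsilon\,\log^{-3}T)^{1/\alpha}$. For $\ell>\ell_0$, let $S_\ell$ contain all indices. For $\ell\le\min(h,\ell_0)$, let it be empty.
> 2. For $h<\ell\le\ell_0$, minimise $\sum_iz_i$ over $z_i\in[0,1]$, subject to
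> $$\max_{\pi\in\mathcal A}\sum_i(1-z_i)\int|g_{\ell,i}|\,\mathrm d\pi\le A^2\varepsilon/\ell^2,$$
> and set $S_\ell=\{i:z_i\ge1/2\}$.
> 3. Run the procedure of Lemma F.1 with $\mathcal K=\frac12(\mathcal A-\mathcal A)$, $E=E_S$ and $\eta=\varepsilon\log^{-2}T$. Measure $\frac12(\pi-\pi')$ by playing $\pi$ and then $\pi'$.
> 4. Keep the plans of $\mathcal A$ whose $\hat c$-cost is within $\varepsilon/16$ of the minimum over $\mathcal A$, and halve $\varepsilon$.
>
> In the remaining rounds, play any plan of $\mathcal A$.

Dualising the inner maximum makes Step 2 a linear programme. There are $\mathcal O(\log T)$ phases, and each adds one constraint to $\mathcal A$. All vectors lie in the span of $T^{\mathcal O(1)}$ block measures and wavelet functionals. The required table consists of their Gram matrix, the cell masses, and the integrals of the $|g_{\ell,i}|$ against the block measures. This proves the computational claims.

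### F.3 Its regret

We show that, with probability at least $1-1/T$, every phase starts with $\pi^\circ\in\mathcal A$ and $\Delta\le\varepsilon$ on $\mathcal A$. This holds initially. Suppose that it holds at the start of a phase.

By (5), the indicator of the wavelets meeting $\{e\le\ell^2\}$ is feasible in Step 2. Lemma C.1 therefore gives $|S_\ell|\lesssim\ell^{-d}$ at these scales, so

$$N=\dim E\lesssim\ell_0^{-2d}+h^{-d}=\tilde{\mathcal O}\big(\varepsilon^{-d/(2\alpha)}\big).$$

At the same scales, rounding gives $\sum_{i\notin S_\ell}\int|g_{\ell,i}|\,\mathrm d\pi\le2A^2\varepsilon/\ell^2$ on $\mathcal A$. At finer scales, apply Theorem 4.1 to both plans in $v=\frac12(\pi-\pi')$. By (3), every $v\in\mathcal K$ satisfies

$$\operatorname{dist}(v,E)\lesssim\ell_0^{s-d-2}\varepsilon+h^\alpha\sqrt\varepsilon=2\varepsilon\log^{-3}T.$$

For large $T$, this distance is at most $\eta$, so Lemma F.1 applies. Outside an event of probability $T^{-2}$, either the horizon ends during this phase, or the estimation error on $\mathcal K$ is $\lesssim\varepsilon\log^{-1/2}T$ and hence at most $\varepsilon/32$.

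In the latter case, cost differences on $\mathcal A$ are estimated within $\varepsilon/16$. Thus $\pi^\circ$ survives Step 4, and every survivor satisfies

$$\Delta(\pi)\le\varepsilon/8+\sqrt{2d}/T\le\varepsilon/2.$$

A union bound over the phases proves the invariant.

On this event, a phase incurs regret at most $2n\varepsilon=\tilde{\mathcal O}(\varepsilon^{-1-d/\alpha})$, and the remaining rounds incur at most $T\varepsilon_*$. The failure event contributes at most 2 to the expected regret. Since $2\alpha+d=2(s-1)$, summing over the phases gives

$$\mathbb E[\mathscr R_T]=\tilde{\mathcal O}\big(\varepsilon_*^{-1-d/\alpha}+T\varepsilon_*\big)=\tilde{\mathcal O}\Big(T^{\frac12+\frac d{4(s-1)}}\Big).\qquad\square$$
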